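# How Many Diffusion-less Subsystems Does Finite-Horizon Covariance Control Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-effort steering of a discrete linear stochastic system with $n$ states between two Gaussian distributions. Goldshtein and Tsiotras solve this problem by superposing one diffusion-less subsystem per time step. We ask how many subsystems are needed to reproduce the optimal cost, for all boundary covariances at once, within a factor $1\pm2^{-s}$.

For a time-varying system that is controllable over its last $\nu$ steps, we show that $\nu+(1+\Gamma)(2n)^{O(1)}2^{O(\sqrt{s\log 2n})}$ reweighted subsystems suffice. Here $\Gamma$ is the growth of the log-determinant of the reachability Gramian. We then construct banks of undamped oscillators showing that the exponent $\sqrt{s\log 2n}$ is optimal up to a constant, even if the subsystems may be replaced by arbitrary ones of the same dimension.

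For time-invariant systems whose transition matrices and optimal multiplier are at most exponentially large in the input length, the cost can be approximated in time polylogarithmic in the horizon, with the same exponent. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant among all algorithms.

## I. Introduction

This paper concerns the steering of a fully observed linear stochastic system from one Gaussian distribution to another in $N+1$ steps, with the least expected control energy. We are interested in how much of the horizon has to be represented in order to know that energy. The energy is often needed for many boundary conditions on one plant. In Gaussian mixture steering, for example, it is computed for every pair of components [9].

Covariance control began with the steady-state problem [2]. The finite-horizon problem was treated in continuous time in [3], where a closed form is obtained when the noise and the input share their channels. Early discrete-time results appear in [4], [5].

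Goldshtein and Tsiotras [1] solved the diffusion-less discrete problem explicitly. They handled diffusion by treating each noise sample as the initial state of a separate diffusion-less subsystem. This gives one matrix equation for a multiplier $\Lambda$, which is also the terminal weight of an equivalent LQG problem. The number of unknowns is independent of the horizon, but the equation still has $N+2$ terms.

Later work established existence, uniqueness and an exact semidefinite formulation [6], characterized the reachable covariances [7], and developed square-root formulations [8]. The programs in [6], [8] have variables for every time step. We know of no earlier upper or lower bound on how far this dependence on the horizon can be reduced uniformly in the target.

The closest results outside control concern sparse sums of positive semidefinite matrices [10], [11]. They shorten the sum in [1] at one fixed $\Lambda$. Here one set of weights must work for all targets, and the terms depend nonlinearly on $\Lambda$.

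*Main Contribution.* Let $\varepsilon=2^{-s}$ be the relative error allowed in the cost. We show that the worst-case number of subsystems needed is

$$2^{\Theta(\sqrt{s\log 2n})},$$

up to the last $\nu$ steps and factors polynomial in $n$ and the Gramian growth $\Gamma$. For fixed $n$ this grows more slowly than any power of $1/\varepsilon$, yet it is not bounded by any polynomial in $n$ and $s$.

- Theorem 1 gives the upper bound for time-varying systems that are controllable over their last $\nu$ steps.
- Theorem 2 gives the lower bound, with no complexity assumption.
- Theorem 3 obtains the same exponent for the running time on time-invariant systems, under size bounds on $A^j$ and $\Lambda$. Its lower bound assumes the Exponential Time Hypothesis (ETH).

The proofs use positive quadrature [12], recombination [13], Warren's bound on sign patterns [14], and the grouping of variables familiar from $k$-SUM lower bounds [15]. The new ingredients are an error estimate relative to the control energy, and the oscillator construction.

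Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\langle X,Y\rangle=\operatorname{Tr}[XY]$, and $\log$ has base two. The number $s$ is a positive integer.

Section II states the problem, and Section III proves the two bounds. Section IV compares the running time with that of LQG design. Section V gives examples, and Section VI concludes.

## II. Problem Statement

### A. Problem Formulation

Consider

$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N, \tag{1}$$

where $x_k\in\mathbb R^n$. The initial state $x_0\sim\mathcal N(0,\Sigma_0)$ and the standard Gaussian vectors $w_k$ are independent. We take zero means, since mean steering is a separate problem [1].

The input $u_k$ may be any function of $x_0,\dots,x_k$ and of an independent random seed. Define

$$J(\Sigma_F)=\inf\Big\{\mathbb E\sum_{k=0}^Nu_k^\top u_k:\ x_{N+1}\sim\mathcal N(0,\Sigma_F)\Big\},$$

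with $J=+\infty$ at unreachable targets.

Given weights $\omega_0,\dots,\omega_N\ge0$, replace $G_{N-j}$ by $\sqrt{\omega_j}\,G_{N-j}$. A subscript $\omega$ marks quantities of the resulting system. We call $\omega$ an *$\varepsilon$-thinning* if

$$(1-\varepsilon)J(\Sigma_F)\le J_\omega(\Sigma_F)\le(1+\varepsilon)J(\Sigma_F)\qquad\text{for all }\Sigma_0,\Sigma_F\succeq0 .$$

Its *size* is the number of nonzero weights. In particular, a thinning preserves the reachable set.

### B. System Dynamics

We index time by the number $j$ of remaining steps. Let $\Psi_0=I$ and $\Psi_j=A_N\cdots A_{N-j+1}$, and put

$$W_j=\sum_{i<j}\Psi_iB_{N-i}B_{N-i}^\top\Psi_i^\top\qquad(0\le j\le N+1),$$

$$C_j=\Psi_jG_{N-j}G_{N-j}^\top\Psi_j^\top\quad(0\le j\le N),\qquad C_{N+1}=\Psi_{N+1}\Sigma_0\Psi_{N+1}^\top .$$

The pair $(C_j,W_j)$ describes the $j$th diffusion-less subsystem. Weighting multiplies $C_j$ by $\omega_j$, with the convention $\omega_{N+1}=1$.

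All systems are assumed controllable, meaning $W_{N+1}\succ0$. On the set

$$\mathcal D=\{\Lambda=\Lambda^\top:\Lambda\succ-W_{N+1}^{-1}\},$$

define $\Phi_j=(I+W_j\Lambda)^{-1}$, the symmetric matrices $P_j=\Lambda\Phi_j$, and

$$f(\Lambda)=\sum_{j=0}^{N+1}\operatorname{Tr}[C_jP_j],\qquad S(\Lambda)=\sum_{j=0}^{N+1}\Phi_jC_j\Phi_j^\top,\qquad E(\Lambda)=\sum_{j=0}^{N+1}\operatorname{Tr}[C_jP_jW_jP_j]. \tag{2}$$

These are the total cost, terminal covariance and control energy of the LQG controller with terminal weight $\Lambda$. The equation of [1] is

$$S(\Lambda)=\Sigma_F. \tag{3}$$

We use the LQG equivalence of [1] in the following dual form.

**Proposition 1.**

(i) For $\Lambda\in\mathcal D$, we have $f(\Lambda)=\min_\Sigma\{J(\Sigma)+\langle\Lambda,\Sigma\rangle\}$, and $\Sigma=S(\Lambda)$ attains the minimum. Outside the closure of $\mathcal D$ the infimum is $-\infty$.

(ii) The function $f$ is concave, $\nabla f=S$, and $E(\Lambda)=f(\Lambda)-\langle\Lambda,S(\Lambda)\rangle=J(S(\Lambda))$.

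(iii) $J(\Sigma_F)=\sup_{\mathcal D}g$, where $g(\Lambda)=f(\Lambda)-\langle\Lambda,\Sigma_F\rangle$.

*Proof.* The proof is given in the Appendix. ∎

## III. The Number of Subsystems

### A. Thinning the Superposition

Suppose $W_\nu\succ0$ for some $\nu\le N$, and let

$$\Gamma=\ln\frac{\det W_{N+1}}{\det W_\nu}.$$

Fix $\varepsilon=2^{-s}$ and set

$$\theta=\varepsilon/8,\qquad p=\big\lceil\sqrt{s/\log 2n}\,\big\rceil,\qquad\delta=2^{-\lceil(s+8)/p\rceil}.$$

Then $2\delta^p\le\theta/10$. Define

$$\widehat W=(1+\theta)W_{N+1},\qquad\mathcal D_\theta=\{\Lambda\succeq-\widehat W^{-1}\}\subset\mathcal D,\qquad H_a=W_a^{-1}+(\widehat W-W_a)^{-1}.$$

Call a block of integers $[a,b]\subset[\nu,N]$ *short* if

$$\operatorname{Tr}[H_a(W_b-W_a)]\le\delta .$$

Take a partition of $[\nu,N]$ into short blocks. For $j$ in the block starting at $a$, let

$$\hat P_j=\sum_{q=0}^p\big(-P_a(W_j-W_a)\big)^qP_a .$$

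For the other indices let $\hat P_j=P_j$. Define $\hat f$ and $\hat E$ by (2), with $\hat P_j$ in place of $P_j$.

**Proposition 2.** Suppose $|\hat f-\hat f_\omega|\le\tau$ and $|\hat E-\hat E_\omega|\le\tau$ on $\mathcal D_\theta$. Let $\mathcal K\subset\mathcal D_\theta$ be compact and convex, with $0\in\mathcal K$. Then, for every $\Sigma_F$,

$$\max_{\mathcal K}g_\omega\ge(1-\theta)\max_{\mathcal K}g-2\tau,\qquad\max_{\mathcal K}g\ge(1-\theta)\max_{\mathcal K}g_\omega-2\tau .$$

*Proof.* For $j\ge\nu$,

$$P_j=W_j^{-1}-W_j^{-1}(W_j^{-1}+\Lambda)^{-1}W_j^{-1}.$$

This matrix is increasing in $\Lambda$. Hence, on $\mathcal D_\theta$,

$$-\theta^{-1}W_j^{-1}\preceq-(\widehat W-W_j)^{-1}\preceq P_j\preceq W_j^{-1}. \tag{4}$$

Let $j$ lie in the block starting at $a$, and put $\Delta=W_j-W_a$ and $T=\Delta^{1/2}P_a\Delta^{1/2}$. By (4), $\pm P_a\preceq H_a$. Since the block is short, $\|T\|\le\delta$.

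Iterating the identity $P_j=P_a-P_a\Delta P_j$ gives

$$P_j-\hat P_j=(-1)^{p+1}P_a\Delta^{1/2}T^p\Delta^{1/2}P_j .$$

The transpose of the same identity gives $P_a\Delta^{1/2}=P_j\Delta^{1/2}(I+T)$. Therefore

$$P_j-\hat P_j=P_jZP_j,\qquad Z=(-1)^{p+1}\Delta^{1/2}(I+T)T^p\Delta^{1/2},$$

and $\pm Z\preceq2\delta^p\Delta\preceq(\theta/10)W_j$. The remainder is thus bounded by the control energy of the same subsystem. Summing over $j$,

$$|f-\hat f|\le\tfrac{\theta}{10}E,\qquad|f_\omega-\hat f_\omega|\le\tfrac{\theta}{10}E_\omega. \tag{5}$$

Next, write

$$W_j^{1/2}(P_j-\hat P_j)=(W_j^{1/2}P_jW_j^{1/2})(W_j^{-1/2}ZW_j^{-1/2})\,W_j^{1/2}P_j .$$

The two bracketed factors have norms at most $1/\theta$ and $\theta/10$. The $j$th term of $E$ is $\|W_j^{1/2}P_jC_j^{1/2}\|_F^2$, so $0.81E\le\hat E\le1.21E$. The same holds with weights. Consequently

$$\max(E,E_\omega)\le1.5\min(E,E_\omega)+1.25\tau .$$

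Together with (5), this yields

$$|f-f_\omega|\le\theta\min(E,E_\omega)+2\tau. \tag{6}$$

Let $\Lambda$ maximize $g$ on $\mathcal K$. The segment from $0$ to $\Lambda$ lies in $\mathcal K$, so $\langle\nabla g(\Lambda),\Lambda\rangle\ge0$. By Proposition 1,

$$E(\Lambda)=g(\Lambda)-\langle\nabla g(\Lambda),\Lambda\rangle\le g(\Lambda).$$

Now (6) gives the first inequality. Exchanging the two systems gives the second. ∎

**Theorem 1.** There is an absolute constant $c_1$ such that every system (1) with $W_\nu\succ0$, $\nu\le N$, has a $2^{-s}$-thinning of size at most

$$\nu+(1+\Gamma)\,(2n)^{c_1}\,2^{c_1\sqrt{s\log 2n}} .$$

*Proof.* Partition $[\nu,N]$ greedily into short blocks. The starting points $a<a'$ of consecutive blocks then satisfy

$$\operatorname{Tr}[H_a(W_{a'}-W_a)]\ge\delta/2. \tag{7}$$

Write this trace as $t_1+t_2$, according to the two terms of $H_a$, and let

$$\psi_j=\ln\det W_j-\ln\det(\widehat W-W_j).$$

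We have $\det(I+X)\ge1+\operatorname{Tr}X$ for $X\succeq0$, and $-\ln\det(I-X)\ge\operatorname{Tr}X$ for $0\preceq X\prec I$. Thus

$$\psi_{a'}-\psi_a\ge\ln(1+t_1)+t_2\ge\ln(1+\delta/2)\ge\delta/3 .$$

Since $\theta W_{N+1}\preceq\widehat W-W_j\preceq2W_{N+1}$, the total increase of $\psi$ is at most $\Gamma+n\ln(2/\theta)$. The number of blocks is therefore at most

$$1+3\delta^{-1}\big(\Gamma+n(s+4)\big). \tag{8}$$

Regard $(1,C_j,W_j)$ as a vector, and let

$$z_j=(1,C_j,W_j)^{\otimes(2p+2)}\in\mathbb R^d,\qquad d=(2n^2+1)^{2p+2}.$$

By Carathéodory's theorem for cones, each block $[a,b]$ has nonnegative weights, at most $d$ of them nonzero, such that

$$\sum_{j=a}^b\omega_jz_j=\sum_{j=a}^bz_j. \tag{9}$$

Set $\omega_j=1$ for $j<\nu$. These weights depend on neither $\Sigma_0$ nor $\Sigma_F$.

Fix $\Lambda$ and a block. The terms of $\hat f$ in this block are the values at $(C_j,W_j)$ of one polynomial of degree at most $2p+2$. The same is true of $\hat E$. By (9), Proposition 2 applies with $\tau=0$.

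If $\Lambda\in\mathcal D$, then $\Lambda/(1+\theta)\in\mathcal D_\theta$. Concavity and $g(0)=0$ give

$$J/(1+\theta)\le\sup_{\mathcal D_\theta}g\le J,$$

and likewise for $J_\omega$. Exhausting $\mathcal D_\theta$ by compact convex sets, we obtain

$$\frac{1-\theta}{1+\theta}\,J\le J_\omega\le\frac{1+\theta}{1-\theta}\,J .$$

This includes infinite values, so $\omega$ is an $\varepsilon$-thinning.

The size bound follows from (8), since $\delta^{-1}\le2^{9+\sqrt{s\log 2n}}$, $d\le(2n)^82^{4\sqrt{s\log 2n}}$ and $s+4=2^{O(\sqrt s)}$. ∎

### B. A Bank of Oscillators

We now construct systems whose terminal covariance reveals the Fourier coefficients of the weights.

Let $Q\ge3$ be odd, let $\zeta=e^{2\pi\mathrm i/Q}$, and let $p\ge2$ now be a free parameter. Let $\mathcal F_1,\dots,\mathcal F_p$ be nonempty finite lists of integers, with repetitions allowed.

Take a complex space with orthonormal basis $e_0,\dots,e_p$ and $e^+_{l\phi},e^-_{l\phi}$, where $1\le l\le p$ and $\phi\in\mathcal F_l$. The basis vectors with first index $l$ span *layer* $l$. We identify the space with $\mathbb R^n$, where

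$$n=2\Big(p+1+2\sum_l|\mathcal F_l|\Big).$$

Under this identification, adjoints become transposes and unitary maps become orthogonal matrices.

With $\gamma=1/(1000n)$, define a time-invariant system by

$$Ae_l=e_l,\qquad Ae^\pm_{l\phi}=\pm\zeta^\phi e^\pm_{l\phi},$$

$$Y=\sum_{l=1}^p\sum_{\phi\in\mathcal F_l}\big[(\zeta^\phi-1)e^+_{l\phi}+(\zeta^\phi+1)e^-_{l\phi}\big]e_{l-1}^*,\qquad B=I+\gamma Y,$$

and by $G=B$, $\Sigma_0=BB^\top$, $N=2Q-2$. Since $\|\gamma Y\|\le0.002$, the system satisfies

$$A^\top A=I,\quad G=B,\quad\Sigma_0=BB^\top,\quad\|BB^\top-I\|\le0.01,\quad N=2Q-2. \tag{10}$$

We first record that such systems are well conditioned. Put

$$r=\frac1{200Q},\qquad\kappa=2Q(2Q-1),\qquad\mathcal B=\{\Lambda=\Lambda^\top:\|\Lambda\|_F\le r\}.$$

**Proposition 3.** Under (10), $\mathcal B\subset\mathcal D$, and for $\Lambda,\Lambda'\in\mathcal B$,

$$\|S(\Lambda)-S(\Lambda')+\kappa(\Lambda-\Lambda')\|_F\le0.1\,\kappa\|\Lambda-\Lambda'\|_F. \tag{11}$$

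If all weights lie in $[0,1]$, then on $\mathcal B$ we have $E_\omega\le1$, and $S_\omega$ is $2\kappa$-Lipschitz. Equation (3) has at most one solution in $\mathcal D$.

*Proof.* For $0\le j<2Q$ we have $C_j=A^jBB^\top(A^\top)^j$ and $W_j=\sum_{i<j}C_i$. Hence $\|C_j-I\|\le0.01$ and $\|W_j-jI\|\le0.01j$. On $\mathcal B$ we get $\|W_j\|\|\Lambda\|\le0.0101$. Thus $\mathcal B\subset\mathcal D$ and $\|\Phi_j-I\|\le0.0103$.

Put $R_j=\Phi_jW_j$ and $S_j=\Phi_jC_j\Phi_j^\top$. The derivative of $S$ in the direction $X$ is

$$-\sum_j(R_jXS_j+S_jXR_j). \tag{12}$$

On $\mathcal B$ we have $\|R_j-jI\|\le0.021j$ and $\|S_j-I\|\le0.031$. Each of the two products therefore differs from $jX$ by at most $0.1j\|X\|_F$ in Frobenius norm. Since $\sum_j2j=\kappa$, integration along a segment proves (11).

The same termwise bounds give the Lipschitz claim, and $E_\omega\le\kappa r^2\le1$.

On all of $\mathcal D$, the matrices $R_j$ and $S_j$ are positive semidefinite, and they are definite for $j=N+1$. By (12), $f$ is strictly concave, which gives uniqueness. ∎

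Now choose sublists $\mathcal F'_l\subset\mathcal F_l$, and define

$$v_0=e_0,\qquad v_l=e_l+\sum_{\phi\in\mathcal F_l'}(e^+_{l\phi}+e^-_{l\phi}),\qquad V=[v_0\ \cdots\ v_p],$$

$$h_l(j)=\sum_{\phi\in\mathcal F'_l}\zeta^{\phi j},\qquad h(j)=\prod_{l=1}^ph_l(j).$$

With $\Pi=\prod_l|\mathcal F_l|$, let

$$\mu=\frac1{200\cdot6^p\,\Pi Q^2n},\qquad\sigma=(-1)^pp(2\gamma)^p\mu^{p-1}. \tag{13}$$

The associated *test weight* and *readout* are

$$\Lambda_\circ=\mu VV^*,\qquad\ell(X)=\sigma^{-1}v_p^*(Xv_0).$$

As a real matrix, $\Lambda_\circ$ satisfies $\|\Lambda_\circ\|_F\le\mu n\le r/10$. The readout is a complex-valued, real-linear function on all real $n\times n$ matrices, and $|\ell(X)|\le n\|X\|/|\sigma|$.

**Proposition 4.** If $\omega_j\ge0$ and $\sum_{j=0}^{2Q-1}\omega_j\le4Q$, then

$$\Big|\ell\big(S_\omega(\Lambda_\circ)\big)-\sum_{j<2Q,\ j\text{ odd}}\omega_jh(j)\Big|\le\frac14 .$$

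*Proof.* Let $\bar C_j=V^*C_jV$ and $\bar W_j=V^*W_jV$, with rows and columns indexed by $0,\dots,p$. At $\Lambda_\circ$ we have $V^*\Phi_j=(I+\mu\bar W_j)^{-1}V^*$. Hence

$$v_p^*S_\omega(\Lambda_\circ)v_0=\sum_j\omega_j\sum_{\alpha,\beta\ge0}(-\mu)^{\alpha+\beta}\big(\bar W_j^\alpha\bar C_j\bar W_j^\beta\big)_{p0}. \tag{14}$$

The maps $A$ and $YY^*$ preserve the layers, while $Y$ raises the layer by one. So $\bar C_j$ and $\bar W_j$ are tridiagonal.

Put $y_l(j)=(1-(-1)^j)h_l(j)$. The definition of $Y$ gives

$$(\bar C_j)_{l,l-1}=\gamma\sum_{\phi\in\mathcal F_l'}\big[(\zeta^\phi-1)\zeta^{\phi j}+(\zeta^\phi+1)(-\zeta^\phi)^j\big]=\gamma\big(y_l(j+1)-y_l(j)\big).$$

Telescoping gives $(\bar W_j)_{l,l-1}=\gamma y_l(j)$. Both of these entries have modulus at most $2\gamma|\mathcal F_l|$. All entries of $\bar C_j$ and $\bar W_j$ have modulus at most $K=2Qn$.

Expand each matrix product in (14) over index paths from $p$ to $0$, and let $q=\alpha+\beta$. There are no such paths when $q<p-1$. For $q=p-1$, the products sum to

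$$\gamma^p\sum_{l=1}^p\big(y_l(j+1)-y_l(j)\big)\prod_{l'\ne l}y_{l'}(j).$$

For even $j$ this vanishes, because $p\ge2$. For odd $j$ it equals $-p(2\gamma)^ph(j)$. These terms contribute $\sigma\sum_{j\text{ odd}}\omega_jh(j)$ to (14).

For each $q\ge p$ there are at most $2^{q+1}$ pairs $(\alpha,\beta)$, each with at most $3^{q+1}$ paths. Every path uses all $p$ subdiagonal positions. The remaining terms of (14) therefore have total modulus at most

$$4Q\sum_{q\ge p}6^{q+1}\mu^q(2\gamma)^p\,\Pi K^{q+1-p}=\frac{4Q\,6^p\,\Pi|\sigma|}{p}\sum_{i\ge1}(6\mu K)^i .$$

Since $6\mu K\le1/2$ and $p\ge2$, this is at most $24Q\,6^p\,\Pi\mu K|\sigma|=0.24|\sigma|$. ∎

### C. The Lower Bound

**Theorem 2.** Let $b\ge3$ be odd and let $2\le p\le b$. There are a time-invariant system satisfying (10) and an accuracy $\varepsilon=2^{-s}$, with

$$n=4pb+2p+2,\qquad N=2b^p-2,\qquad s=O(p^2\log b),$$

for which the following hold.

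(a) Every $\varepsilon$-thinning has size at least $N/2$.

(b) After the noise is switched off at a suitable set of steps, the resulting cost $\bar J$ has the following property. Take any controllable $n$-state system (1), with any horizon, matrices and initial covariance. If its cost $\tilde J$ satisfies

$$(1-\varepsilon)\bar J(\Sigma_F)\le\tilde J(\Sigma_F)\le(1+\varepsilon)\bar J(\Sigma_F)\qquad\text{for all }\Sigma_F, \tag{15}$$

then it has at least $N/(8n^2\log N)$ subsystems with $\tilde C_j\ne0$.

*Proof.* Use the construction above with $Q=b^p$ and $\mathcal F_l=\{0,b^{l-1},\dots,(b-1)b^{l-1}\}$. Then $\Pi=Q$. Let $s$ be the least integer such that

$$\sqrt\varepsilon\le\frac{|\sigma|}{16n\kappa}.$$

By (13) and $n\le5b^2$, we have $s=O(p^2\log b)$. Also $\sqrt\varepsilon\le r/10$.

Let $\bar\omega$ be weights in $\{0,1\}$, put $\bar J=J_{\bar\omega}$, and suppose that a second system satisfies (15). We show that its function $\tilde S$ determines $\bar\omega_j$ for all odd $j$.

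*From costs to covariances.* Let $\|\Lambda\|_F\le r/2$ and $1/2\le\lambda\le3/2$. By Proposition 1,

$$\inf_\Sigma\{\lambda\bar J(\Sigma)+\langle\Lambda,\Sigma\rangle\}=\lambda f_{\bar\omega}(\Lambda/\lambda).$$

The derivative of the right side in $\lambda$ is $E_{\bar\omega}(\Lambda/\lambda)\in[0,1]$. By (15), $\inf_\Sigma\{\tilde J(\Sigma)+\langle\Lambda,\Sigma\rangle\}$ is therefore within $\varepsilon$ of $f_{\bar\omega}(\Lambda)$. In particular, it is finite. Hence the open ball $\|\Lambda\|_F<r/2$ lies in $\tilde{\mathcal D}$, and $|\tilde f-f_{\bar\omega}|\le\varepsilon$ there.

Now let $\|\Lambda\|_F\le r/10$, and let $X$ be symmetric with $\|X\|_F=1$. Concavity of $\tilde f$ and Proposition 3 give

$$\sqrt\varepsilon\,\langle\tilde S(\Lambda),X\rangle\ge\tilde f(\Lambda+\sqrt\varepsilon X)-\tilde f(\Lambda)\ge\sqrt\varepsilon\,\langle S_{\bar\omega}(\Lambda),X\rangle-\kappa\varepsilon-2\varepsilon .$$

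Since $X$ is arbitrary,

$$\|\tilde S(\Lambda)-S_{\bar\omega}(\Lambda)\|_F\le2\kappa\sqrt\varepsilon\le\frac{|\sigma|}{8n}. \tag{16}$$

*Recovering the weights.* For $0\le t<Q$, the base-$b$ expansion of $t$ selects one element of each $\mathcal F_l$. These singleton sublists give $h(j)=\zeta^{tj}$. Denote their test weight and readout by $\Lambda_t$ and $\ell_t$, and set

$$\rho_j=\operatorname{Re}\frac1Q\sum_{t=0}^{Q-1}\zeta^{-tj}\,\ell_t\big(\tilde S(\Lambda_t)\big).$$

By (16) and Proposition 4, $\ell_t(\tilde S(\Lambda_t))$ is within $3/8$ of $\sum_{j\text{ odd}}\bar\omega_j\zeta^{tj}$. The odd numbers in $[0,2Q)$ represent each residue modulo $Q$ exactly once. Fourier inversion therefore gives

$$|\rho_j-\bar\omega_j|\le3/8\qquad(j\text{ odd}). \tag{17}$$

*Part (a).* Take $\bar\omega\equiv1$, and let the second system be given by a thinning $\omega$. At $\Lambda=0$, (16) gives $0.99\sum_j\omega_j\le2.02Q+1$. Thus $\sum_j\omega_j\le4Q$, and Proposition 4 applies to $\omega$.

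Fourier inversion now gives $|\rho_j-\omega_j|\le1/4$ for odd $j$. With (17), we obtain $\omega_j\ge3/8$ at all $N/2$ odd indices $j\le N$.

*Part (b).* Set $\bar\omega_j=1$ at even indices. Let the weights at the $Q-1$ odd indices $j\le N$ range over $\{0,1\}$. Suppose that each of these $2^{Q-1}$ systems admits a second system satisfying (15) with at most $M$ nonzero subsystems.

After padding with zeros, $\tilde S$ is specified by the $k=2Mn^2$ entries of $M$ pairs $(\tilde C_i,\tilde W_i)$. For each odd $j\le N$,

$$\Big(\rho_j-\frac12\Big)\prod_{t,i}\det(I+\tilde W_i\Lambda_t)^2$$

is a polynomial of degree at most $2nMQ$ in these entries. By (17), these $Q-1$ polynomials attain every strict sign pattern.

Warren's theorem [14] states that $m\ge k$ real polynomials of degree at most $D$ in $k$ variables attain at most $(4eDm/k)^k$ strict sign patterns. So either $k>Q-1$, or

$$2^{Q-1}\le(4eQ^2/n)^k\le Q^{2k},$$

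where we used $n\ge30$. In both cases

$$M\ge\frac{Q-1}{4n^2\log Q}\ge\frac{N}{8n^2\log N}.\qquad∎$$

**Corollary 1.** There is an absolute constant $c_2>0$ such that, for every fixed $C$, Theorem 1 becomes false if its bound is replaced by

$$\nu+\big(2ns(1+\Gamma)\big)^C\,2^{c_2\sqrt{s\log 2n}} .$$

It remains false if arbitrary controllable $n$-state systems are allowed in place of thinnings.

*Proof.* The systems of Theorem 2 have $\nu=1$, $\Gamma\le n\ln(2N)$, $n\le5N^{2/p}$ and $s=O(\log^2N)$. As $p\to\infty$, the polynomial factor is $N^{o(1)}$, while both lower bounds are $N^{1-o(1)}$.

Moreover, $\sqrt{s\log 2n}=O(p\log b)=O(\log N)$. For sufficiently small $c_2$, the exponential factor is at most $\sqrt N$. ∎

## IV. Relation with LQG

For a time-invariant system,

$$A^{i+j}=A^iA^j,\qquad W_{i+j}=W_i+A^iW_j(A^\top)^i. \tag{18}$$

So $(A^j,W_j)$ is obtained in $O(\log N)$ matrix operations by doubling, as in [16]. The same is true of the LQG cost-to-go matrix $(A^\top)^jP_jA^j$ for a given $\Lambda$, and hence of any one LQG gain. Covariance steering must also find $\Lambda$. This section determines how much of the speed of doubling is retained.

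An *instance of size $L$* consists of rational $A,B,G,\Sigma_0,\Sigma_F$ with $(A,B)$ controllable, a horizon $N\ge n$ written in binary, and an integer $L$ such that:

- the data have bit length at most $L$;
- $\|A^j\|\le2^L$ for $j\le N+1$;
- equation (3) has a solution $\Lambda^\star\in\mathcal D$ with $\|\Lambda^\star\|_F\le2^L$.

If the spectral radius of $A$ is at most one, the Schur form gives $\|A^j\|\le\sum_{i<n}\binom ji\|A\|_F^i$. The second condition then holds with $L$ polynomial in the bit length.

Recall that ETH asserts that, for some $\alpha>0$, no deterministic algorithm decides 3-SAT with $m$ variables in time $O(2^{\alpha m})$.

**Theorem 3.**

(a) For instances of size $L$, a number within $2^{-s}(1+J)$ of $J=J(\Sigma_F)$ can be computed in

$$(Ls)^{O(1)}\,2^{O(\sqrt{s\log 2n})}$$

bit operations.

(b) Assume ETH. There is $c_3>0$ such that no deterministic algorithm does this in $(Ls)^{O(1)}2^{c_3\sqrt{s\log 2n}}$ bit operations, even for systems satisfying (10). The same lower bound holds for computing $\Lambda^\star$ within $2^{-s}$ in Frobenius norm.

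*Proof of (a).* Write poly for a polynomial in $L$ and $s$. We use the notation of Section III-A with $\nu=n$.

The matrix $W_n$ is nonsingular and has polynomial bit length. Hence $\|W_n^{-1}\|\le2^{\rm poly}$ and $\Gamma\le{\rm poly}$. Each use of (18) amplifies rounding errors by at most $2^{O(L)}$. Any $C_j$, $W_j$ or $H_j$ can therefore be computed to $\beta$ bits in time polynomial in $L,s,\beta$.

*Blocks.* The quantity $\operatorname{Tr}[H_a(W_b-W_a)]$ is nondecreasing in $b$. Evaluate it with error below $\delta/4$, compare it with $3\delta/4$, and bisect on $b$. This produces short blocks satisfying (7), so (8) still holds.

*Weights.* We solve (9) approximately by doubling and recombination. For $i+j\le N$, the map

$$(1,C,W)\mapsto\big(1,\ A^iC(A^\top)^i,\ W_i+A^iW(A^\top)^i\big)$$

extends to a linear map that advances the index from $j$ to $i+j$. Its tensor power sends $z_j$ to $z_{i+j}$ and has norm $2^{O(pL)}$.

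A *rule of length $t$* is a set of nonnegative weights on $[0,t)$ with total weight at most $t$. Its *error* is $\|\sum_j\omega_jz_j-\sum_{j<t}z_j\|$. Joining a rule to its translate gives a rule of length $2t$, and multiplies the error by at most $2^{O(pL)}$. One more unit weight gives length $2t+1$.

After each such step the support has at most $2d+1$ points, and we reduce it as follows.

1. Round the supporting vectors $z_j$ to $\beta$ fractional bits.
2. By linear programming, find a basic nonnegative solution with the same weighted sum of rounded vectors. It has at most $d$ nonzero weights. It preserves the total weight, since every $z_j$ has first coordinate one.
3. Round the weights down to $\beta$ fractional bits.

This adds error at most $2^{O(pL)-\beta}$. After $O(L)$ steps and a final translation to the block, (9) holds with error $2^{O(pL^2)-\beta}$.

By (4), $\|P_a\|\le\|W_n^{-1}\|/\theta$ on $\mathcal D_\theta$. The polynomials defining $\hat f$ and $\hat E$ thus have coefficient norm $2^{\rm poly}$, uniformly in $\Lambda$. Taking $\beta={\rm poly}$ makes Proposition 2 applicable with $\tau=\theta/2$.

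*Optimization.* Let $\mathcal K=\mathcal D_\theta\cap\{\|\Lambda\|_F\le2^L\}$. This set contains $\Lambda^\star/(1+\theta)$, so $J/(1+\theta)\le\max_{\mathcal K}g\le J$. Proposition 2 gives

$$\big|\max_{\mathcal K}g_\omega-J\big|\le2\theta(1+J).$$

On $\mathcal K$ we have $I+W_j^{1/2}\Lambda W_j^{1/2}\succeq\frac{\theta}{1+\theta}I$. So the concave function $g_\omega$ is $2^{\rm poly}$-Lipschitz on a $2^{-\rm poly}$-neighborhood of $\mathcal K$. The convex body

$$\{(\Lambda,y):\Lambda\in\mathcal K,\ -1\le y\le g_\omega(\Lambda)\}$$

therefore lies between balls of radii $2^{-\rm poly}$ and $2^{\rm poly}$ about $(0,-1/2)$.

For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership [17, Sec. 4.3]. Here a membership query evaluates only the retained terms of $g_\omega$. We can thus compute $\max_{\mathcal K}g_\omega$ within $\theta$, which gives the required accuracy.

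The total time is polynomial in $L$, $s$, $d$ and $1/\delta$, as claimed. ∎

*Proof of (b).* We use a standard consequence of ETH, which follows from the sparsification lemma [18] and the textbook reduction from 3-SAT [19, Sec. 34.5.5]. For some $\alpha>0$, no $O(2^{\alpha m})$-time algorithm decides whether a subset of $a_1,\dots,a_m$ sums to $a_0$, where all the $a_i$ are positive integers at most $10^m$.

*Encoding.* Split the items evenly into $p=\lceil m/\log m\rceil$ groups. Let $\mathcal F_l$ list the subset sums of group $l$, and subtract $a_0$ from each entry of $\mathcal F_1$. Take $Q=2m10^m+1$ and $\mathcal F_l'=\mathcal F_l$. Then

$$n=O(m^2),\qquad\Pi=2^m,\qquad\log(1/|\sigma|)=O(pm).$$

By orthogonality of characters, $\sum_{j<2Q,\ j\text{ odd}}h(j)$ is $Q$ times the number of solutions. By Proposition 4, the instance is decided once $S(\Lambda_\circ)$ is known within $|\sigma|/(4n)$.

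Replace each $\zeta^\phi$ in $A$ and $Y$ by a rational point of the unit circle at distance at most $\xi$. The rational parametrization of the circle gives such a point with $O(\log(1/\xi))$ bits. Conditions (10) are preserved.

The matrices $C_j$, $W_j$ and $\Phi_j$ change by $O(Q\xi)$, $O(Q^2\xi)$ and $O(Q\xi)$, respectively. So $S(\Lambda_\circ)$ changes by $O(Q^2\xi)$. With $\log(1/\xi)=O(pm)$, it suffices to find $\Sigma_\circ=S(\Lambda_\circ)$ for the rational system within $|\sigma|/(8n)$.

*Using a solver for $\Lambda^\star$.* Suppose $\|\Sigma-S(0)\|_F\le0.9\kappa r$. By (11), the map $\Lambda\mapsto\Lambda+(S(\Lambda)-\Sigma)/\kappa$ is a contraction of $\mathcal B$ into itself. Equation (3) with target $\Sigma$ thus has its solution $\Lambda^\star(\Sigma)$ in $\mathcal B$. Again by (11), this solution is $1/(0.9\kappa)$-Lipschitz in $\Sigma$.

Using (18), compute $\Sigma^{(0)}$ within $0.01\kappa r$ of $S(0)$. Then iterate

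$$\Sigma^{(t+1)}=\Sigma^{(t)}+\kappa(\Lambda^{(t)}-\Lambda_\circ),$$

where $\Lambda^{(t)}$ is a rounded symmetric approximation of $\Lambda^\star(\Sigma^{(t)})$ with error at most $\eta=|\sigma|/(16n\kappa)$. By (11),

$$\|\Sigma^{(t+1)}-\Sigma_\circ\|_F\le\tfrac19\|\Sigma^{(t)}-\Sigma_\circ\|_F+\kappa\eta .$$

Also $\|\Sigma_\circ-S(0)\|_F\le0.11\kappa r$ and $\eta\le r/20$. By induction, all iterates stay within $0.12\kappa r$ of $\Sigma_\circ$, and hence within $0.23\kappa r$ of $S(0)$.

After $O(pm)$ iterations the error is at most $2\kappa\eta=|\sigma|/(8n)$. Every query is a valid instance of size $m^{O(1)}$, with accuracy parameter $s=O(pm)$.

*Using a solver for $J$.* By Proposition 1(i), $-\Lambda^\star(\Sigma)$ is a subgradient of $J$ at $\Sigma$. Let $\Sigma$ be an iterate, let $X$ be symmetric with $\|X\|_F\le1$, and let $0<y\le\kappa r/2$. Then

$$-\langle\Lambda^\star(\Sigma),X\rangle\le\frac{J(\Sigma+yX)-J(\Sigma)}{y}\le-\langle\Lambda^\star(\Sigma+yX),X\rangle .$$

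The outer terms differ by at most $y$. Both costs are at most one, by Proposition 3. Take $s$ even and $y=2^{-s/2}$. Two cost queries then give any entry of $\Lambda^\star(\Sigma)$ within $5y$. So $s=O(pm)$ suffices here too.

In either case there are $m^{O(1)}$ queries, each with

$$s\log 2n=O(pm\log m)=O(m^2).$$

The assumed algorithm would decide the instance in time $m^{O(1)}2^{O(c_3m)}$. For small $c_3$ this contradicts ETH. ∎

The hard systems have $G=B$, the case in which the continuous-time problem has a closed form [3]. By (11), their equation (3) is also well conditioned, so the hardness is not caused by numerical sensitivity.

## V. Examples

### A. Example: Linear Time-Invariant System

Fix a controllable pair $(A,B)$, where $A$ has spectral radius at most one. Then $\|W_{N+1}\|=O(N^{2n-1})$. With $\nu=n$ we get $\Gamma\le2n^2\ln N+O(1)$, where the constant depends on $(A,B)$. Theorem 1 gives thinnings of size $O(\log N)\,2^{O(\sqrt s)}$.

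This covers chains of integrators. It also covers the second-order example of [1], whose eigenvalues lie on the unit circle.

### B. Example: Linear Time-Varying System

Linear growth in $\Gamma$ cannot be removed from Theorem 1, even for $n=1$ and $\varepsilon=1/2$. Take $A_k=1$, $\Sigma_0=0$ and $G_N=0$. Choose the other coefficients so that

$$W_j=625^j\quad(1\le j\le N+1),\qquad C_j=25^j\quad(1\le j\le N).$$

Then $\nu=1$ and $\Gamma=N\ln625$.

Fix $1\le j\le N$ and take $\Lambda=625^{-j}$. The $j$th term of $25^jf(\Lambda)$ equals $1/2$. Its $i$th term is at most $25^{-|i-j|}$, so the other terms sum to at most $1/12$.

For a $\tfrac12$-thinning and $\Lambda>0$, Proposition 1(i) gives $f/2\le f_\omega\le3f/2$. The upper bound, applied for each $j$, forces $\omega_j\le7/4$ for $1\le j\le N$. If one of these weights were zero, the corresponding value $25^jf_\omega$ would be at most $7/48$. This contradicts the lower bound of $1/4$. Hence all $N=\Gamma/\ln625$ weights are nonzero.

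## VI. Conclusions

We have determined, up to a constant in the exponent and polynomial factors in $n$ and $\Gamma$, how far the superposition of [1] can be shortened in the worst case. At $s$ bits of relative accuracy, the optimal cost for all boundary covariances is captured by $2^{O(\sqrt{s\log 2n})}$ subsystems, apart from those factors and the last $\nu$ steps. Banks of undamped oscillators require an exponent of this order. Under ETH, the same exponent governs the running time on the time-invariant instances of Section IV.

The upper bounds concern the optimal cost. We do not claim that the controller of a thinned system meets the terminal constraint on the original one. For exponentially unstable systems, $\Gamma$ and $L$ can grow linearly with $N$, and our upper bounds then give no saving. The best constant in the exponent remains open.

## Appendix: Proof of Proposition 1

The source with $j$ steps remaining is $G_{N-j}w_{N-j}$, or $x_0$ when $j=N+1$. Write it as an injective linear image of a standard Gaussian vector $\xi_j$, which the controller can reconstruct from the states. With $U=(u_N,\dots,u_0)$,

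$$x_{N+1}=F\xi+\bar BU,\qquad F=[F_0\ \cdots\ F_{N+1}],\qquad F_jF_j^\top=C_j .$$

The first $j$ block columns $\bar B_j$ of $\bar B$ satisfy $\bar B_j\bar B_j^\top=W_j$.

For a law of finite energy, let $K=\mathbb E[U\xi^\top]$ and $\Omega=\mathbb E[UU^\top]$. Then $\Omega\succeq KK^\top$. By causality, block column $j$ of $K$ vanishes below its first $j$ blocks, which we denote by $K_j$. The energy is $\operatorname{Tr}\Omega$, and the terminal second moment is

$$\Sigma=(F+\bar BK)(F+\bar BK)^\top+\bar B(\Omega-KK^\top)\bar B^\top .$$

This expression is affine in $(K,\Omega)$.

Conversely, every such pair is realized by adding to $K\xi$ an independent centered Gaussian vector with covariance $\Omega-KK^\top$. The terminal state is then Gaussian.

The admissible pairs form a closed convex set on which $\operatorname{Tr}\Omega$ has compact sublevel sets. Hence $J$ is proper, convex and lower semicontinuous. Moreover,

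$$\operatorname{Tr}\Omega+\langle\Lambda,\Sigma\rangle=\sum_j\Big(\|K_j\|_F^2+\operatorname{Tr}\big[(F_j+\bar B_jK_j)^\top\Lambda(F_j+\bar B_jK_j)\big]\Big)+\big\langle I+\bar B^\top\Lambda\bar B,\ \Omega-KK^\top\big\rangle .$$

Outside the closure of $\mathcal D$, the matrix $I+\bar B^\top\Lambda\bar B$ has a negative eigenvalue, so the infimum is $-\infty$.

On $\mathcal D$, this matrix and its principal submatrices $I+\bar B_j^\top\Lambda\bar B_j$ are positive definite. In particular, each $I+W_j\Lambda$ is invertible. The minimum is attained at

$$\Omega=KK^\top,\qquad K_j=-\bar B_j^\top P_jF_j,$$

which is the controller of [1]. For this choice $F_j+\bar B_jK_j=\Phi_jF_j$. The terminal covariance is therefore $S(\Lambda)$, and the energy is $E(\Lambda)$.

The identity $P_j=P_jW_jP_j+\Phi_j^\top\Lambda\Phi_j$ shows that the minimum equals $f(\Lambda)$. This proves (i) and the formulas for $E$ in (ii). The function $f$ is concave because it is a minimum of affine functions. The identity $dP_j=\Phi_j^\top(d\Lambda)\Phi_j$ gives $\nabla f=S$.

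By the Fenchel–Moreau theorem, $J(\Sigma_F)$ is the supremum over all symmetric $\Lambda$ of the concave function

$$\inf_\Sigma\{J(\Sigma)+\langle\Lambda,\Sigma-\Sigma_F\rangle\}.$$

This function vanishes at $0$, equals $g$ on $\mathcal D$, and is $-\infty$ outside the closure of $\mathcal D$. If $\Lambda$ is a boundary point and $0<t<1$, then $t\Lambda\in\mathcal D$, and the value at $t\Lambda$ is at least $t$ times the value at $\Lambda$. Boundary points therefore do not increase the supremum, which proves (iii). ∎
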